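\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DU}{\Delta_{\mathrm U}}
\newcommand{\DN}{\Delta_{\mathrm{NN}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Lossless S-Procedure for Positive-Negative Incremental IQCs
in Neural Network Feedback Systems}
\author{Claude}
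\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental certificates for neural network (NN) feedback systems describe
unmodeled dynamics by several incremental integral quadratic constraints (IQCs)
and search over their conic combinations. For ordinary IQCs this step is
lossless. We show that for incremental IQCs it can underestimate the tolerable
uncertainty by an arbitrarily large factor, and we determine the missing
multipliers. We consider any finite family of rational positive-negative IQCs,
imposed on causal, possibly time-varying operators on the whole time axis. We
construct semidefinite cones of multipliers, indexed by a filter order $T$, that
capture every implied incremental IQC up to an error $O(1/T)$. If the nominal NN
loop is contracting and starts at equilibrium, these multipliers give a
necessary and sufficient condition for uniform robust incremental stability and
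performance, with the network kept exact. If each neuron is relaxed to a causal
incrementally sector-bounded operator and the loop with all slopes $1/2$ is
stable, the condition is a linear matrix inequality (LMI) that is necessary and
sufficient for the relaxed loop. In both cases the gain bound converges at rate
$O(1/T)$, and $T=0$ is exact for static IQCs. The number of added variables is
independent of the depth and widths of the network.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{eedback} loops that contain a neural network usually contain
unmodeled dynamics as well. Integral quadratic constraints
\cite{MR97} allow both components to be analyzed in one semidefinite program
(SDP) \cite{YSA22}. Their incremental versions compare two trajectories, and so
do not require a known equilibrium. Wang, Seiler, Dullerud and Hu \cite{WSDH26}
recently combined incremental IQCs with Lipschitz certificates
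\cite{Faz19,XS24} and obtained control-analysis LMIs whose size does not grow
with the network depth.

The benchmark in \cite{WSDH26} is a full-order SDP, and the conservatism
examined there comes from simplifying the description of the network. The
benchmark contains another relaxation. The uncertainty is assumed to satisfy
several incremental IQCs $\Pi_1,\dots,\Pi_{N_\Psi}$, and these enter only through
a conic combination $\sum_i\alpha_i\Pi_i$. The synthetic examples of
\cite{WSDH26} use two IQCs on the same channel in this way. The step is standard,
for a good reason. When an uncertainty is identified with the set of signals
that satisfy its IQCs, conic combinations lose nothing for a linear
time-invariant (LTI) plant. This is the lossless S-procedure of Megretski and
Treil \cite{MT93}; see also \cite{Sha94,SP95}.

An incremental IQC says more than this. It holds between \emph{every} pair of
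inputs, including inputs that never occur in the loop. Suppose that one IQC
bounds the response to slow input changes and another bounds the response to
fast ones. Neither is useful for a change with both components, and neither is
any conic combination. Yet such a change can be made in two steps, one slow and
one fast, so the response to it is bounded. This raises two questions. Which
constraints follow from a given family of incremental IQCs? And is there a convex
test that uses all of them?

We answer both questions for rational positive-negative multipliers and for
causal, possibly time-varying uncertainties defined on the whole time axis. The
contributions are the following.

\begin{itemize}
\item We construct cones $\bM_0\subset\bM_1\subset\cdots$ of \emph{splitting
multipliers}, each the linear image of a spectrahedral cone. Their elements are
valid, and every implied incremental IQC follows from an element of $\bM_T$ up to
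an error $O(1/T)$ (Theorem~\ref{th:complete}).

\item For a contracting nominal NN loop started at equilibrium, uniform robust
incremental performance holds if and only if a splitting multiplier certifies it
(Theorem~\ref{th:exact}). The network is not relaxed in this statement.

\item With splitting multipliers, the full-order SDP of \cite{WSDH26} becomes
necessary and sufficient for the loop in which every neuron is an arbitrary
causal incrementally sector-bounded operator, provided the half-slope loop is
stable (Theorem~\ref{th:lmi}). For static IQCs one finite LMI is exact. The
depth-independent reduction of \cite{WSDH26} still applies as a sufficient test.

\item Conic combinations can lose an unbounded factor, already for one neuron, a
first-order plant and two first-order IQCs (Proposition~\ref{pr:gap}).
\end{itemize}

Several earlier results are close to ours. Converse IQC theorems for the class
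defined by one multiplier appear in \cite{KK21}. Sufficient incremental and
differential IQC theorems appear in \cite{CKFS24,WM19}, and we use the homotopy
argument of \cite{CKFS24}. For LTI uncertainties, several IQCs can be combined
with dynamic scalings \cite{HS22}. That construction needs the uncertainty to
commute with filters, and dynamic multipliers generally destroy incremental
positivity \cite{KS02}. Our filters never pass through the uncertainty. Ryu
\emph{et al.} \cite{RTBG20} observed that the defining inequalities of an
intersection of operator classes need not suffice for interpolation. Our static
cone is modeled on the completely positive certificates of Helton, Klep and
McCullough for dimension-free LMI domination \cite{HKM13}, and it uses the dual
form of an IQC familiar from \cite{SW}. The concatenation argument in our
converse comes from \cite{MT93,SP95}. To our knowledge, the splitting multipliers
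and the resulting exactness theorems are new. Their main ingredients are an
interpolation lemma for dynamic IQCs and a causal realization lemma that respects
all the IQCs at once.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:complete}
constructs the multipliers and establishes their completeness.
Section~\ref{sec:exact} gives the stability and performance conditions.
Section~\ref{sec:examples} presents examples, and Section~\ref{sec:limits}
discusses the scope of the results. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}

The space $\ell_2$ consists of real vector-valued square-summable sequences
indexed by $\Z$, with inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$.
We write $\norm{u}_K$ for the norm of the part of $u$ with $k\le K$, and
$\ell_{2e}$ for the sequences with $\norm{u}_K<\infty$ for all $K$. Causal
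operators on $\ell_2$ are extended to $\ell_{2e}$ in the usual way. The unit delay
is $S$, the Euclidean norm is $|\cdot|$, and $\delta u=u-u'$.

The Fourier transform of $u$ is $\hat u$. Integrals and convolutions over
frequency use the normalized measure $d\omega/2\pi$. A \emph{multiplier} is a
Hermitian matrix function $\Pi(\omega)$ that is real-rational in $e^{j\omega}$ and
has no poles on the unit circle. Its quadratic form is
$\sigma_\Pi(y)=\int\hat y^*\Pi\hat y$. It is \emph{static} if it is constant.

\subsection{System Model and Objectives}

We use the interconnection of \cite{WSDH26}. For $k\ge0$ the plant is
\begin{align}\label{eq:plant}
\begin{split}
x_{k+1}&=A_Gx_k+B_{G1}w_k+B_{G2}q_k+B_{G3}d_k,\\
v_k&=C_{G1}x_k+D_{G12}q_k+D_{G13}d_k,\\
p_k&=C_{G2}x_k+D_{G21}w_k+D_{G22}q_k+D_{G23}d_k,\\
e_k&=C_{G3}x_k+D_{G31}w_k+D_{G32}q_k+D_{G33}d_k .
\end{split}
\end{align}
The network $w_k=\DN(v_k)$ has $N$ layers,
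\begin{equation}\label{eq:nn}
h^0_k=v_k,\quad h^l_k=\phi(W_lh^{l-1}_k+b_l),\quad w_k=h^N_k ,
\end{equation}
where $\phi$ acts componentwise, is slope-restricted in $[0,1]$, and satisfies
$\phi(0)=0$. The loop is closed by
\begin{equation}\label{eq:loop}
q_k=(\DU(p))_k+f_k,\qquad k\ge0 .
\end{equation}
The input $f$ is used to define stability. All loop signals are zero for $k<0$.
We put $y=(p,q)$ and $n_y=n_p+n_q$, where $n_p$ and $n_q$ are the dimensions of
$p_k$ and $q_k$.

\begin{assumption}\label{as:pn}
The multipliers $\Pi_1,\dots,\Pi_{N_\Psi}$ are positive-negative: when
partitioned according to $(p,q)$, they satisfy $\Pi_{i,11}(\omega)\succ0$ and
$\Pi_{i,22}(\omega)\prec0$ for all $\omega$.
\end{assumption}

\begin{definition}\label{def:class}
An operator $\Delta:\ell_2\to\ell_2$ \emph{satisfies the incremental IQC} $\Pi$ if
$\sigma_\Pi(p-p',\Delta(p)-\Delta(p'))\ge0$ for all $p,p'\in\ell_2$. The class
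$\bD$ consists of all causal operators that satisfy $\Pi_1,\dots,\Pi_{N_\Psi}$.
\end{definition}

\begin{remark}\label{rem:class}
In \cite{WSDH26} the uncertainty acts on the half-line, has $\DU(0)=0$, and
satisfies hard IQCs $(\Psi_i,M_i)$. Put $\Pi_i=\Psi_i^*M_i\Psi_i$, and suppose
that Assumption~\ref{as:pn} holds and that $\DU$ maps $\ell_2$ into $\ell_2$. If
$\DU$ is time-invariant, it extends to a member of $\bD$ by shifting and
continuity. If the IQCs are static, any such $\DU$ extends to a member of $\bD$ by
ignoring negative times. The IQCs in all examples of \cite{WSDH26} satisfy
Assumption~\ref{as:pn}.
\end{remark}

The \emph{nominal loop} is the system \eqref{eq:plant}--\eqref{eq:nn} with inputs
$(q,d)$ and outputs $(p,e)$.

\begin{assumption}\label{as:nom}
The nominal loop is contracting: there are $c_0>0$ and $\lambda\in(0,1)$ such that
$|\delta x_k|\le c_0\lambda^k|\delta x_0|$ for any two trajectories with the same
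inputs.
\end{assumption}

The nominal loop then has a unique equilibrium $x^\star$ for zero inputs. It also
has a finite incremental gain $g_0$, meaning that
$\norm{\delta(p,e)}_K\le g_0\norm{\delta(q,d)}_K$ when $\delta x_0=0$; see
\eqref{eq:iss}. Unless stated otherwise, trajectories start at $x^\star$.

\begin{definition}\label{def:stab}
The loop is \emph{uniformly robustly stable} if it has a unique solution for all
$\DU\in\bD$ and all $(d,f)$, and there is a constant $\kappa$ such that
\[
\norm{\delta q}_K\le\kappa\,(\norm{\delta d}_K+\norm{\delta f}_K)
\]
for all $\DU\in\bD$, all pairs of solutions and all $K$. Its \emph{worst-case
incremental gain} is $\sqrt{\gamma^\star}$, where $\gamma^\star$ is the least
$\gamma$ such that $\norm{\delta e}_K^2\le\gamma\norm{\delta d}_K^2$ holds for all
these pairs with $\delta f=0$.
\end{definition}

Our objectives are to describe all incremental IQCs satisfied by $\bD$, and to
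characterize uniform robust stability and $\gamma^\star$ by a convex condition.

\section{A Complete Set of Incremental IQCs}\label{sec:complete}

This section first rewrites each IQC as a bound on a bilinear expression. It
then defines the new multipliers and shows that they are sound and complete.

\subsection{Dual Form of an IQC}

Define
\[
H_i=\bmat{\Pi_{i,11}&0\\0&0}
-\bmat{\Pi_{i,12}\\ I}\Pi_{i,22}^{-1}\bmat{\Pi_{i,21}&I}.
\]
Completing the square gives
$\sigma_{\Pi_i}(u,q)=\min_{c}\,[\sigma_{H_i}(u,c)-2\ip{c}{q}]$. Hence
$\sigma_{\Pi_i}(u,q)\ge0$ if and only if
\begin{equation}\label{eq:dual}
2\ip{c}{q}\le\sigma_{H_i}(u,c)\qquad\text{for all }c\in\ell_2 .
\end{equation}
By Assumption~\ref{as:pn}, each $H_i$ is positive definite and smooth. Fix
$a,\bar a>0$ and $L\ge0$ such that, for all $i,\omega,\theta$,
\begin{align}\label{eq:const}
\begin{split}
aI&\preceq H_i(\omega)\preceq\bar aI,\\
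H_i(\omega)&\preceq\big(1+L|e^{j\omega}-e^{j\theta}|\big)H_i(\theta).
\end{split}
\end{align}
For static IQCs we take $L=0$. Put
\[
\tau_T=\frac{\pi L}{T+2}.
\]
Let $\bX$ be the set of bounded linear operators $X$, causal or not, with
\[
2\ip{c}{Xu}\le\sigma_{H_i}(u,c)\qquad\text{for all }u,c,i .
\]
Its causal members belong to $\bD$. Taking $c=q/\bar a$ in \eqref{eq:dual} shows
that all members of $\bD$ and of $\bX$ have incremental gain at most $\bar a$.

\subsection{Splitting Multipliers}

Let $\mathcal F_T^p$ and $\mathcal F_T^q$ be the spaces of two-sided filters
$\sum_{|k|\le T}F_kS^k$ with real coefficients of size $n_p\times n_y$ and
$n_q\times n_y$, respectively. They contain $E_p=\bmat{I&0}$ and $E_q=\bmat{0&I}$.
We write $\vect(F)$ for the vector of all coefficients of $F$.

\begin{definition}\label{def:split}
A \emph{splitting of order $T$} consists of $R\in\mathcal F^q_T$ and finitely many
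triples $(i_j,V_j,U_j)$, with $1\le i_j\le N_\Psi$, $V_j\in\mathcal F_T^p$ and
$U_j\in\mathcal F_T^q$, such that
\begin{equation}\label{eq:split}
\sum_j\vect(U_j)\vect(V_j)^\top=\vect(R)\vect(E_p)^\top .
\end{equation}
Its \emph{splitting multiplier} has the quadratic form
\begin{equation}\label{eq:form}
\sum_j\sigma_{H_{i_j}}(V_jy,U_jy)-2\ip{Ry}{q}.
\end{equation}
\end{definition}

If $U_j=R$ for all $j$, then \eqref{eq:split} holds whenever $\sum_jV_j=E_p$. This
is the argument of the Introduction: the input change is made in steps $V_jy$,
and a different IQC is applied to each step. If $V_j=E_p$ for all $j$, the test
signal $Ry$ is split instead. A general splitting mixes the two operations.

The search over splittings is convex. Let $\xi_j$ stack $\vect(V_j)$ and
$\vect(U_j)$, and put $Q_i=\sum_{j:\,i_j=i}\xi_j\xi_j^\top$. Let $Q_i^{21}$ be the
lower left block of $Q_i$. Then \eqref{eq:split} reads
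\begin{equation}\label{eq:gram}
Q_i\succeq0,\qquad \sum_iQ_i^{21}=\vect(R)\vect(E_p)^\top .
\end{equation}
Conversely, factoring any solution $Q=(Q_i)$ of \eqref{eq:gram} gives a splitting.
Both $R$ and the form \eqref{eq:form} depend linearly on $Q$. We denote the
multiplier by $\Pi(Q)$, put $\tr Q=\sum_i\tr Q_i$, and define
\[
\bM_T=\Big\{\Pi(Q)+\sum_i\alpha_i\Pi_i:\ Q\text{ satisfies }\eqref{eq:gram},\
\alpha_i\ge0\Big\}.
\]
Each $Q_i$ has order $(2T+1)n_y^2$. The choice $Q=0$ gives the conic combinations
used in \cite{WSDH26}.

\begin{theorem}[Soundness and completeness]\label{th:complete}
Let Assumption~\ref{as:pn} hold and let $T\ge0$.
\begin{itemize}
\item[(a)] Every $\Delta\in\bD$ satisfies every incremental IQC in $\bM_T$.
\item[(b)] Let $\Pi_0$ be any multiplier whose incremental IQC is satisfied by
all of $\bD$. For each
$\varepsilon>(6\tau_T+9\tau_T^2)\max_\omega\norm{\Pi_0(\omega)}$ there is
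$\Pi\in\bM_T$ with $\Pi(\omega)\preceq\Pi_0(\omega)+\varepsilon I$ for all
$\omega$.
\end{itemize}
\end{theorem}

If the given IQCs are static, (b) holds with $T=0$ for every $\varepsilon>0$, even
when $\Pi_0$ is dynamic.

\subsection{From Signals to Causal Uncertainties}

Completeness requires us to construct a member of $\bD$ from a signal that no
multiplier in $\bM_T$ excludes. The first step ignores causality.

\begin{lemma}[Interpolation]\label{lem:interp}
Let Assumption~\ref{as:pn} hold, and let $y=(p,q)\in\ell_2$ and $\rho>0$. Suppose
that $\sigma_{\Pi(Q)}(y)\ge-a\rho\tr Q$ for every $Q$ of order $T$ satisfying
\eqref{eq:gram}. Then there is $X\in\bX$ with
\[
\norm{q-Xp}\le3\tau_T\norm{q}+\big(\bar a\sqrt{n_p}+\sqrt{n_q}\big)\sqrt\rho .
\]
\end{lemma}

The second step restores causality on a periodic repetition of the signal. For a
single gain bound one could simply delay $X$. A delay does not preserve IQCs with
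cross terms, so we use an average of delays whose frequency response is almost
real and nonnegative. Write $\cT_{D,n}u=\sum_{m=0}^{n-1}S^{mD}u$.

\begin{lemma}[Causal realization]\label{lem:causal}
Let Assumption~\ref{as:pn} hold. Let $X\in\bX$, let $p,q$ be finitely supported,
and let $\varepsilon>0$. For every sufficiently large $D$ there is a strictly
causal $X_D\in\bX$ such that, for all sufficiently large $n$,
\[
\norm{\cT_{D,n}q-X_D\cT_{D,n}p}\le(\norm{q-Xp}+\varepsilon)\sqrt n .
\]
\end{lemma}

Call a set $\cS\subset\ell_2$ \emph{concatenable} if the following holds. For any
$s^1,\dots,s^r\in\cS$ and $\varepsilon>0$ there are finitely supported
$\tilde s^j$ with $\norm{s^j-\tilde s^j}\le\varepsilon$ such that, for all large
$D$, every $n$ and every index sequence $j_0,\dots,j_{n-1}$, some $s\in\cS$
satisfies
\begin{equation}\label{eq:concat}
\Big\lVert s-\sum_{m=0}^{n-1}S^{mD}\tilde s^{j_m}\Big\rVert\le2\varepsilon\sqrt n .
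\end{equation}
All converse statements in this paper follow from the next result. Its extra
channels $(z^i,g^i)$ will represent neurons.

\begin{proposition}[Incremental S-procedure]\label{pr:alt}
Let Assumption~\ref{as:pn} hold. Let $\cS$ be a concatenable set of signals $s$
whose components include $y=(p,q)$ and finitely many, possibly no, scalar pairs
$(z^i,g^i)$. Let $\sigma_0$ be the form of a multiplier acting on $s$. For each
$T\ge0$, at least one of the following holds.
\begin{itemize}
\item[(A)] There are $\Pi\in\bM_T$, $\lambda_i\ge0$ and $\eta>0$ such that, on
$\cS$,
\[
\sigma_0(s)+\sigma_\Pi(y)+\sum_i\lambda_i\big(\norm{z^i}^2-\norm{g^i}^2\big)
\le-\eta\norm{s}^2 .
\]
\item[(B)] For every $\varepsilon>0$ there are a nonzero $s\in\cS$, a strictly
causal $X\in\bX$ and strictly causal linear contractions $X^i$ with
\begin{gather*}
\sigma_0(s)\ge-\varepsilon\norm{s}^2,\qquad
\norm{g^i-X^iz^i}\le\varepsilon\norm{s},\\
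\norm{q-Xp}\le3\tau_T\norm{q}+\varepsilon\norm{s}.
\end{gather*}
\end{itemize}
\end{proposition}

\section{Lossless Stability and Performance Analysis}\label{sec:exact}

\subsection{Analysis with the Exact Network}

We first show that no other treatment of the uncertainty can improve on
splitting multipliers, whatever the network.

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:pn} and~\ref{as:nom} hold, and let $\gamma>0$. The
following are equivalent.
\begin{itemize}
\item[(i)] The loop is uniformly robustly stable and $\gamma^\star<\gamma$.
\item[(ii)] There are $T\ge0$, $\Pi\in\bM_T$ and $\eta>0$ such that
\begin{equation}\label{eq:nomineq}
\sigma_\Pi(\delta p,\delta q)+\norm{\delta e}^2-\gamma\norm{\delta d}^2
\le-\eta\norm{\delta(q,d)}^2
\end{equation}
for any two trajectories of the nominal loop that start at $x^\star$ and have
$\delta q,\delta d\in\ell_2$.
\end{itemize}
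Suppose that the loop is uniformly robustly stable, and let $\gamma_T$ be the
infimum of the $\gamma$ for which (ii) holds at order $T$. If $6\kappa\tau_T\le1$,
then
\begin{equation}\label{eq:rate}
\sqrt{\gamma^\star}\le\sqrt{\gamma_T}\le
\sqrt{\gamma^\star}+6g_0\kappa(\kappa+1)\tau_T .
\end{equation}
In particular, $\gamma_0=\gamma^\star$ for static IQCs.
\end{theorem}

Condition \eqref{eq:nomineq} is convex in $(Q,\alpha,\gamma)$, but it still
involves the nonlinear network. Relaxing the neurons turns it into an LMI.

\subsection{An Exact LMI for the Relaxed Loop}

A neuron with pre-activation $z$ has output $h=(z+g)/2$, where $g=2\phi(z)-z$. The
slope restriction says that $z\mapsto g$ has incremental gain at most one. In the
\emph{relaxed loop}, each of these maps is replaced by an arbitrary causal
operator with incremental gain at most one. Equivalently, the neuron is known
only to satisfy $\ip{\delta h}{\delta z-\delta h}\ge0$.

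The nominal part of the relaxed loop is an affine time-invariant system with
inputs $(g,q,d)$, outputs $(z,p,e)$ and state matrix
\[
A_0=A_G+2^{-N}B_{G1}W_N\cdots W_1C_{G1}.
\]
Definition~\ref{def:stab} applies to it with $(z,p)$ and $(g,q)$ in place of $p$
and $q$.

We next write the multipliers in filter form. Take stable factorizations
$H_i=\Omega_i^*\Omega_i$ and $\Pi_i=\Psi_i^*M_i\Psi_i$. Let $\Psi_T^{\rm all}$ be
the stable filter whose output $r$ stacks the signals $\Psi_iy$, the signals
$S^ky$, and each column of each $\Omega_i$ applied to each component of $S^ky$,
for $0\le k\le2T$. Delaying all signals in \eqref{eq:form} by $T$ steps shows that
every element of $\bM_T$ has the form
\[
\sigma_\Pi(y)=\sum_kr_k^\top M(Q,\alpha)r_k ,
\]
with $M$ linear in $(Q,\alpha)$. For fixed IQCs, the filter has $O(T+1)$ states.

Let $\zeta$ stack the states of the plant and of this filter. Regard
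$(\zeta,q,d,h^1,\dots,h^N)$ as a free vector. Define $h^0=v$, $w=h^N$, the outputs
$e,r$ and the next state $\zeta_+$ by the plant and filter equations. We require
the following quadratic form to be negative definite:
\begin{multline}\label{eq:lmi}
\zeta_+^\top P\zeta_+-\zeta^\top P\zeta+r^\top M(Q,\alpha)r+|e|^2-\gamma|d|^2\\
+2\sum_{l=1}^N(h^l)^\top\Lambda_l\,(W_lh^{l-1}-h^l).
\end{multline}
This is an LMI in a symmetric $P$, diagonal $\Lambda_l\succeq0$, $\alpha\ge0$ and
$Q$ subject to \eqref{eq:gram}. It differs from the full-order SDP of
\cite[Theorem~1]{WSDH26} in the filter, in the variable $Q$, and in the absence of
a sign constraint on $P$.

\begin{theorem}\label{th:lmi}
Let Assumption~\ref{as:pn} hold, let $A_0$ be Schur, and let $\gamma>0$.
\begin{itemize}
\item[(a)] The LMI \eqref{eq:lmi} is feasible for some $T$ if and only if the
relaxed loop is uniformly robustly stable with worst-case incremental gain less
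than $\sqrt\gamma$. The estimate \eqref{eq:rate} holds for the infimal feasible
$\gamma$, with the constants of the relaxed loop. For static IQCs, $T=0$ suffices.
\item[(b)] If \eqref{eq:lmi} is feasible, there is a constant $C$ with the
following property. For every $\DU\in\bD$, the actual loop
\eqref{eq:plant}--\eqref{eq:loop} with $f=0$ is well posed from every initial
state, and
\[
\norm{\delta e}_K^2\le\gamma\norm{\delta d}_K^2+C|\delta x_0|^2
\quad\text{for all }K .
\]
Moreover, $\delta x_k\to0$ whenever $\delta d=0$.
\end{itemize}
\end{theorem}

\begin{remark}[Scalability]
The sizes of $Q$ and of the filter do not depend on the network, and $Q$ affects
only the blocks of \eqref{eq:lmi} indexed by $(\zeta,q,d,w)$. The decomposition in
\cite[Lemma~1]{WSDH26} and the reduction in \cite[Theorem~2]{WSDH26} are algebraic
and do not use the sign of $P$. They therefore apply to \eqref{eq:lmi}, and give a
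sufficient condition whose control-analysis LMIs are independent of depth.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Unbounded Loss of Conic Combinations}

Fix $\beta\in(0,1)$ and $\mu\in(0,1]$. Consider
\begin{align}\label{eq:ex}
\begin{split}
x_{k+1}&=\tfrac13(w_k+\mu q_k)+d_k,\\
v_k&=p_k=e_k=x_k,\qquad w_k=\phi(v_k+b).
\end{split}
\end{align}
The parameter $\mu$ is the uncertainty level. The scalar uncertainty satisfies
the two incremental IQCs
\begin{equation}\label{eq:exiqc}
\norm{\delta q}\le\norm{B_\pm\delta p},\qquad B_\pm=(1\mp\beta S)^{-1}.
\end{equation}

\begin{proposition}\label{pr:gap}
For \eqref{eq:ex}--\eqref{eq:exiqc}, the LMI \eqref{eq:lmi} with $T=1$ is feasible
for all $\mu\in(0,1]$ and all $\gamma>9$. With $Q=0$ it is infeasible for every
$\gamma$ whenever $\mu\ge3\sqrt2\,(1-\beta)$, and so is the full-order SDP of
\cite{WSDH26}.
\end{proposition}

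The ratio of the certified uncertainty levels is thus at least
$1/(3\sqrt2(1-\beta))$, which is unbounded as $\beta\to1$. The loss also occurs
for the half-line class of \cite{WSDH26}, because the splitting used here is
causal. Indeed, insert the input $p''=p'+\frac12(1-\beta S)\delta p$ between $p'$
and $p$, and apply one hard IQC to each step. This gives
$\norm{\delta q}_K\le\norm{\delta p}_K$, so the loop has incremental gain at most
$3$.

\subsection{Pooling Lipschitz Certificates}

A network is itself a causal operator, and its Lipschitz certificates are static
incremental IQCs. Suppose that a scalable method returns several
positive-negative certificates for one network. By Theorem~\ref{th:complete},
$\bM_0$ then contains, up to an arbitrarily small margin, every IQC shared by all
causal operators with those certificates. Its size is independent of the depth
and hidden widths.

For instance, let $v=(v_1,v_2)$, and suppose we know that
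\[
|\delta w|^2\le|\delta v_1|^2+c^2|\delta v_2|^2,\quad
|\delta w|^2\le c^2|\delta v_1|^2+|\delta v_2|^2 .
\]
The best squared Lipschitz bound from a conic combination is $(1+c^2)/2$. The
splitting that changes one coordinate at a time, with $U_1=U_2=R=E_q/2$, gives the
bound $2$ for every $c$.

\section{Scope and Limitations}\label{sec:limits}

The converse statements concern the class $\bD$, which contains time-varying
operators, as in the classical results \cite{MT93,Sha94}. Our witnesses are
linear, strictly causal and periodic. We do not prove necessity for the subclass
of time-invariant uncertainties. Necessity in Theorem~\ref{th:exact} also uses
the fact that $\gamma^\star$ is measured along all operating trajectories,
including those driven by a common input $f$.

Soundness uses the IQCs on the whole time axis, because splitting filters may be
two-sided. Remark~\ref{rem:class} covers time-invariant uncertainties and static
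IQCs. We do not claim that two-sided splittings are valid for a time-varying
operator whose dynamic IQCs are known only from time zero onward.

Finally, Theorem~\ref{th:lmi} is exact for the relaxed loop. For a fixed static
activation it is only sufficient, and Theorem~\ref{th:exact} locates the remaining
conservatism in the verification of \eqref{eq:nomineq} for the nominal NN loop. We
have not evaluated the new LMI numerically.

\section{Conclusion}

Conic combinations of incremental IQCs can lose an unbounded factor. For rational
positive-negative IQCs on causal, possibly time-varying operators on the whole
time axis, splitting multipliers recover all implied constraints to any accuracy.
They give a necessary and sufficient condition for uniform robust incremental
performance of contracting NN loops started at equilibrium, and an exact LMI
hierarchy for loops with relaxed neurons. The hierarchy converges at rate
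$O(1/T)$ and ends at its first level for static IQCs. It remains open whether the
same conditions are necessary when the uncertainty is time-invariant.

\appendices

\section{Omitted Proofs for Section~\ref{sec:complete}}

\subsection{Proof of Theorem~\ref{th:complete}(a)}

\begin{proof}
Fix $\Delta\in\bD$, inputs $p,p'\in\ell_2$ and a splitting. Put
$\delta q=\Delta(p)-\Delta(p')$ and $y=(\delta p,\delta q)$. The subspaces
$\mathcal E=\mathcal F^p_Ty$ and $\mathcal G=\mathcal F_T^qy$ of $\ell_2$ are
finite-dimensional, and $\delta p\in\mathcal E$. For $x\in\mathcal E$, let
$\Gamma(x)$ be the orthogonal projection of $\Delta(p'+x)$ onto $\mathcal G$. This
map is Lipschitz. Let $\Gamma_\varepsilon$ be its convolution with a smooth
probability density on $\mathcal E$ supported in the ball of radius $\varepsilon$.

Averaging \eqref{eq:dual} gives
\[
2\ip{c}{\Gamma_\varepsilon(x+u)-\Gamma_\varepsilon(x)}\le\sigma_{H_i}(u,c)
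\]
for $x,u\in\mathcal E$, $c\in\mathcal G$ and all $i$. Replace $(u,c)$ by
$(tu,tc)$, divide by $t^2$, and let $t\to0$. This shows that every derivative of
$\Gamma_\varepsilon$ satisfies the same bound. Hence the linear map
$X_\varepsilon=\int_0^1\Gamma_\varepsilon'(t\,\delta p)\,dt$ satisfies
$2\ip{c}{X_\varepsilon u}\le\sigma_{H_i}(u,c)$.

The expression $\ip{Uy}{X_\varepsilon Vy}$ is bilinear in $(U,V)$. By
\eqref{eq:split},
\begin{align*}
2\ip{Ry}{X_\varepsilon\delta p}&=\sum_j2\ip{U_jy}{X_\varepsilon V_jy}\\
&\le\sum_j\sigma_{H_{i_j}}(V_jy,U_jy).
\end{align*}
Since $X_\varepsilon\delta p=\Gamma_\varepsilon(\delta p)-\Gamma_\varepsilon(0)$
and $Ry\in\mathcal G$, the left side tends to $2\ip{Ry}{\delta q}$ as
$\varepsilon\to0$. So \eqref{eq:form} is nonnegative. Adding
$\sum_i\alpha_i\sigma_{\Pi_i}(y)\ge0$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}

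\begin{proof}
Write $\tau=\tau_T$ and $\Sigma(\omega)=\hat y\hat y^*+\rho I$. For a filter $W$
with $n_y$ inputs, put $\norm{W}_\Sigma^2=\int\tr(W\Sigma W^*)$.

\noindent\textbf{A bilinear form on filters.}
For $V\in\mathcal F_T^p$ and $U\in\mathcal F_T^q$, let $W$ stack $V$ and $U$, and
put
\[
m_i(V,U)=\sigma_{H_i}(Vy,Uy)+a\rho\,|\vect W|^2\ \ge0 .
\]
By Parseval's identity and \eqref{eq:const},
$m_i(V,U)\le\int\tr(H_iW\Sigma W^*)$. On the finite-dimensional space
$\mathcal F^q_T\otimes\mathcal F^p_T$, define
\[
\mathcal N(t)=\inf\Big\{\sum_jm_{i_j}(V_j,U_j):\ \sum_jU_j\otimes V_j=t\Big\}.
\]
This function is finite, subadditive and positively homogeneous. The hypothesis
says that $2\ip{Ry}{q}\le\mathcal N(R\otimes E_p)$ for all $R$. By the
Hahn--Banach theorem, there is a bilinear form $\xi$ such that
\begin{gather}
\xi(R,E_p)=\ip{Ry}{q}\quad\text{for all }R,\label{eq:xi1}\\
2\xi(U,V)\le\int\tr(H_iW\Sigma W^*)\quad\text{for all }U,V,i.\label{eq:xi2}
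\end{gather}
Rescaling $U$ and $V$ in \eqref{eq:xi2} gives
\begin{equation}\label{eq:xi3}
|\xi(U,V)|\le\bar a\,\norm{U}_\Sigma\norm{V}_\Sigma .
\end{equation}

\noindent\textbf{From signals to filters.}
Let $F$ be the Fej\'er--Korovkin kernel, that is, the multiple of
\[
\Big|\sum_{k=0}^T\sin\Big(\frac{(k+1)\pi}{T+2}\Big)e^{jk\theta}\Big|^2
\]
with $\int F=1$. It is an even nonnegative trigonometric polynomial of degree at
most $T$, and $\int F\cos\theta=\cos(\pi/(T+2))$. With
$\ell(\theta)=L|1-e^{j\theta}|$, it follows that $\int F\ell^2\le\tau^2$. Put
$F_1=F(1+\ell)$ and $\nu=\int F_1$. Then
\[
1\le\nu\le1+\tau,\qquad \int F(1+\ell)^2\le(1+\tau)^2 .
\]
Let $\Sigma_1=F_1*\Sigma\succeq\rho\nu I$. For a signal $s\in\ell_2$, define
\[
Z_s=\big(F_1*(\hat s\hat y^*)\big)\Sigma_1^{-1},\qquad \Phi_s=F*Z_s .
\]
Thus $Z_s$ is a ridge regression of $s$ on $y$ that is local in frequency. The
filter $\Phi_s$ has order $T$ and real coefficients. It is linear in $s$, and each
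of its rows depends only on the corresponding component of $s$. A Schur
complement in
\[
F_1*\bmat{\hat s\hat s^*&\hat s\hat y^*\\ \hat y\hat s^*&\Sigma}\succeq0
\]
gives
\begin{equation}\label{eq:schur}
Z_s\Sigma_1Z_s^*\preceq F_1*(\hat s\hat s^*).
\end{equation}

Take $s=(u,c)$. We apply, in order, Jensen's inequality, \eqref{eq:const},
\eqref{eq:schur}, and \eqref{eq:const} again:
\begin{align*}
&\int\tr(H_i\Phi_s\Sigma\Phi_s^*)\\
&\le\iint F(\omega-\theta)\tr\big(H_i(\omega)Z_s(\theta)\Sigma(\omega)
Z_s(\theta)^*\big)\\
&\le\int\tr\big(H_i(\theta)Z_s(\theta)\Sigma_1(\theta)Z_s(\theta)^*\big)\\
&\le\iint F_1(\theta-\omega)\,\hat s(\omega)^*H_i(\theta)\hat s(\omega)\\
&\le(1+\tau)^2\sigma_{H_i}(u,c).
\end{align*}
By \eqref{eq:xi2}, the formula
\[
\ip{c}{Xu}=(1+\tau)^{-2}\,\xi(\Phi_c,\Phi_u)
\]
defines a bounded operator $X\in\bX$.

\noindent\textbf{The interpolation error.}
Jensen's inequality and $F\le F_1$ give
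$\norm{F*Z}_\Sigma^2\le\int\tr(Z\Sigma_1Z^*)$ for any bounded $Z$. Together with
\eqref{eq:schur}, this yields
\begin{equation}\label{eq:Zc}
\norm{\Phi_c}_\Sigma^2\le\int\tr(Z_c\Sigma_1Z_c^*)\le\nu\norm{c}^2 .
\end{equation}
Since $\hat p=E_p\hat y$, we have $Z_p=E_p-\rho\nu E_p\Sigma_1^{-1}$. Therefore
\[
\norm{\Phi_p-E_p}_\Sigma^2\le\rho^2\nu^2\int\tr(E_p\Sigma_1^{-1}E_p^\top)
\le\rho\nu n_p .
\]
By \eqref{eq:xi1}, \eqref{eq:xi3} and \eqref{eq:Zc},
\begin{equation}\label{eq:err1}
|\xi(\Phi_c,\Phi_p)-\ip{\Phi_cy}{q}|\le\nu\bar a\sqrt{\rho n_p}\,\norm{c}.
\end{equation}

Next, multiply the identity $Z_c\Sigma_1=F_1*(\hat c\hat y^*)$ by $E_q^\top$, take
the trace and integrate. Subtracting
\[
\ip{\Phi_cy}{q}=\iint F(\omega-\theta)\,\hat q(\omega)^*Z_c(\theta)\hat y(\omega)
\]
from the result gives
\begin{multline*}
\nu\ip{c}{q}-\ip{\Phi_cy}{q}=\rho\nu\int\tr(E_q^\top Z_c)\\
+\iint(F\ell)(\omega-\theta)\,\hat q(\omega)^*Z_c(\theta)\hat y(\omega).
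\end{multline*}
By \eqref{eq:Zc}, $\int\tr(Z_cZ_c^*)\le\norm{c}^2/\rho$. So the first term on the
right has modulus at most $\nu\sqrt{\rho n_q}\norm{c}$. By the Cauchy--Schwarz
inequality and \eqref{eq:Zc}, the second has modulus at most
\[
\Big(\iint F\,|Z_c\hat y|^2\Big)^{1/2}\Big(\iint F\ell^2|\hat q|^2\Big)^{1/2}
\le\sqrt\nu\,\tau\norm{c}\norm{q}.
\]
Combining these bounds with \eqref{eq:err1} gives
\[
\norm{(1+\tau)^2Xp-\nu q}\le\sqrt\nu\,\tau\norm{q}
+\nu(\bar a\sqrt{n_p}+\sqrt{n_q})\sqrt\rho .
\]
Divide by $(1+\tau)^2$ and use $0\le1-\nu/(1+\tau)^2\le2\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:causal}}

\begin{proof}
\noindent\textbf{An average of delays.}
For $\beta\in(0,1)$, let
\[
\vartheta(z)=\frac{\log(1-\beta z)}{\log(1-\beta)}=\sum_{l\ge1}\vartheta_lz^l .
\]
The coefficients are positive, decay exponentially and sum to one. On the unit
circle,
\[
|\operatorname{Im}\vartheta|\le\frac{\pi/2}{|\log(1-\beta)|},\quad
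-\frac{\log2}{|\log(1-\beta)|}\le\operatorname{Re}\vartheta\le1 .
\]
Given $\varepsilon_1>0$, choose $\beta$ so that all these values lie within
$\varepsilon_1$ of the interval $[0,1]$.

For a square-summable family $\mathbf u=(u^m)_{m\in\Z}$ of signals, put
$(\Theta\mathbf u)^m=\sum_{l\ge1}\vartheta_lXu^{m-l}$. Splitting into real and
imaginary parts shows that $2\operatorname{Re}\ip{c}{Xu}\le\sigma_{H_i}(u,c)$ also
holds for complex signals. For $t\in[0,1]$ and $|z|\le\varepsilon_1$, the bounds
$\norm{X}\le\bar a$ and $H_i\succeq aI$ then give
\[
2\operatorname{Re}\ip{c}{(t+z)Xu}\le(1+\varepsilon_1\bar a/a)\,\sigma_{H_i}(u,c).
\]
Taking the Fourier transform in $m$, we obtain
\begin{equation}\label{eq:Theta}
2\ip{\mathbf c}{\Theta\mathbf u}\le(1+\varepsilon_1\bar a/a)
\sum_m\sigma_{H_i}(u^m,c^m).
\end{equation}

\noindent\textbf{Slow windows.}
Let $\chi_m(k)=\cos(\pi(k-mD)/D)$ for $|k-mD|<D/2$, and $\chi_m(k)=0$ otherwise.
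Put $\chi_\infty(k)=|\sin(\pi k/D)|$. The vector $\chi(k)$ of all these values has
unit norm, and $|\chi(k)-\chi(k')|\le\pi|k-k'|/D$. Hence
\[
0\le1-\chi(k)^\top\chi(k')\le\frac{\pi^2(k-k')^2}{2D^2}.
\]
Let $H_i[k]$ be the Fourier coefficients of $H_i$, which decay exponentially. For
$s\in\ell_2$,
\begin{multline*}
\sum_{m\in\Z}\sigma_{H_i}(\chi_ms)+\sigma_{H_i}(\chi_\infty s)\\
=\sum_{k,k'}\chi(k)^\top\chi(k')\,s_k^\top H_i[k-k']s_{k'} .
\end{multline*}
The right side differs from $\sigma_{H_i}(s)$ by $O(D^{-2})\norm{s}^2$. Since
$H_i\succeq aI$, there is a constant $C$ such that
\begin{equation}\label{eq:ims}
\sum_{m\in\Z}\sigma_{H_i}(\chi_ms)\le(1+C/D^2)\,\sigma_{H_i}(s).
\end{equation}

\noindent\textbf{The operator.}
Define the contraction $J$ by $(Ju)^m=S^{-mD}(\chi_mu)$. Put
\[
X_D=\varsigma J^*\Theta J,\qquad
\varsigma^{-1}=(1+\varepsilon_1\bar a/a)(1+C/D^2).
\]
By \eqref{eq:Theta}, \eqref{eq:ims} and shift invariance of $\sigma_{H_i}$, we
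have $X_D\in\bX$. Its output in window $m$ depends only on inputs in earlier
windows, so it is strictly causal.

Let $D$ be so large that $p$ and $q$ are supported in window $0$. Let
$\mathbf 1_n$ be the indicator of $\{0,\dots,n-1\}$. Then
\begin{align*}
(\Theta J\cT_{D,n}p)^m&=(\vartheta*\mathbf 1_n)_m\,X\chi_0p,\\
\cT_{D,n}(\chi_0q)&=J^*\big((\mathbf 1_n)_m\,q\big)_m .
\end{align*}
Moreover,
$\norm{\vartheta*\mathbf 1_n-\mathbf 1_n}\le\sum_l\vartheta_l\sqrt{2l}$ is bounded
in $n$. Therefore
\begin{multline*}
\limsup_{n\to\infty}n^{-1/2}\norm{\cT_{D,n}q-X_D\cT_{D,n}p}\\
\le\norm{q-\varsigma X\chi_0p}+\norm{q-\chi_0q}.
\end{multline*}
For small $\varepsilon_1$ and all large $D$, the right side is less than
$\norm{q-Xp}+\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:alt}}

\begin{proof}
Suppose that (A) fails. Let $\mathcal C$ be the convex cone of the forms
$\sigma_\Pi+\sum_i\lambda_i(\norm{z^i}^2-\norm{g^i}^2)$ allowed in (A). The span
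$\mathcal L$ of $\mathcal C$ and $\sigma_0$ is finite-dimensional. Each nonzero
$s\in\cS$ defines a linear functional $\mu_s(\sigma)=\sigma(s)/\norm{s}^2$ on
$\mathcal L$. The closure $\mathcal K$ of these functionals is compact.

Every form $\sigma\in\mathcal L$ has summable Fourier coefficients. For fixed
finitely supported signals $\tilde s^j$, it follows that
\begin{equation}\label{eq:add}
\sigma\Big(\sum_{m=0}^{n-1}S^{mD}\tilde s^{j_m}\Big)
=\sum_{m=0}^{n-1}\sigma(\tilde s^{j_m})+n\,o(1)
\end{equation}
as $D\to\infty$, uniformly in $n$. The same holds for the squared norm.
Concatenating $n_1$ copies of $s^1$ and $n_2$ copies of $s^2$ shows that
$\mathcal K$ contains the weighted mean of $\mu_{s^1}$ and $\mu_{s^2}$ with
weights $n_1\norm{s^1}^2$ and $n_2\norm{s^2}^2$. Hence $\mathcal K$ is convex.

Since (A) fails, $\max_{\mu\in\mathcal K}\mu(\sigma_0+\sigma)\ge0$ for every
$\sigma\in\mathcal C$. By the minimax theorem \cite{Sion58}, one
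$\mu\in\mathcal K$ satisfies this inequality for all $\sigma\in\mathcal C$. As
$\mathcal C$ is a cone, $\mu(\sigma_0)\ge0$ and $\mu\ge0$ on $\mathcal C$.

Fix $\rho>0$. The form $\sigma_{\Pi(Q)}$ is linear in $Q$, and $\tr Q$ bounds the
norm of $Q$. Choosing $\mu_s$ close enough to $\mu$ therefore gives a nonzero
$s\in\cS$ with
\begin{gather*}
\sigma_0(s)\ge-\rho\norm{s}^2,\qquad
\norm{g^i}^2\le\norm{z^i}^2+\rho\norm{s}^2,\\
\sigma_{\Pi(Q)}(y)\ge-a\rho\norm{s}^2\tr Q\quad\text{for all }Q\text{ in }
\eqref{eq:gram}.
\end{gather*}
Lemma~\ref{lem:interp} gives $X\in\bX$ with
$\norm{q-Xp}\le3\tau_T\norm{q}+O(\sqrt\rho)\norm{s}$. For each $i$, a contraction
$X^i$ of rank at most one satisfies
\[
\norm{g^i-X^iz^i}=\max\{\norm{g^i}-\norm{z^i},0\}\le\sqrt\rho\,\norm{s}.
\]

It remains to make these operators causal. Use concatenability, with tolerance
$\rho\norm{s}$, to replace $s$ by a finitely supported $\tilde s$. Apply
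Lemma~\ref{lem:causal} with the same tolerance to $X$, and to each $X^i$ with the
single IQC $\diag(1,-1)$. Choose a common large $D$, and then a common large $n$.
By \eqref{eq:add}, the signal $\cT_{D,n}\tilde s$ satisfies the three inequalities
of (B) with $\varepsilon=O(\sqrt\rho)$. By \eqref{eq:concat}, it lies within a
relative distance $O(\rho)$ of an element of $\cS$. The operators have norm at
most $\max\{\bar a,1\}$, so this element satisfies the same inequalities with
$\varepsilon=O(\sqrt\rho)$. The implied constants depend only on $\sigma_0$, $T$
and the given IQCs, and $\rho$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{th:complete}(b)}

\begin{proof}
Apply Proposition~\ref{pr:alt} to the set of all finitely supported $y$, with
$\sigma_0(y)=-\sigma_{\Pi_0}(y)-\varepsilon\norm{y}^2$. Alternative (A) gives
$\Pi\preceq\Pi_0+\varepsilon I$ at every frequency.

Suppose that (B) holds. For each $\varepsilon'>0$ there are $y=(p,q)$ of unit norm
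and a causal $X\in\bX$ such that
$\sigma_{\Pi_0}(y)\le-\varepsilon+\varepsilon'$ and $\norm{q-Xp}\le t$, where
$t=3\tau_T+\varepsilon'$. Since $X\in\bD$,
\[
0\le\sigma_{\Pi_0}(p,Xp)\le-\varepsilon+\varepsilon'
+(2t+t^2)\max_\omega\norm{\Pi_0(\omega)} .
\]
For small $\varepsilon'$ this contradicts the choice of $\varepsilon$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:exact}}

\subsection{Proof of Theorem~\ref{th:exact}}

\begin{proof}
We begin with two observations. First, the nominal loop has globally Lipschitz
update and output maps. Change its input $u=(q,d)$ one time step at a time and
apply Assumption~\ref{as:nom} to each change. This gives
\begin{equation}\label{eq:iss}
|\delta x_k|\le c_0\lambda^k|\delta x_0|
+c_1\sum_{j<k}\lambda^{k-1-j}|\delta u_j|
\end{equation}
for some $c_1$, which implies the gain bound $g_0$.

Second, let $\Delta\in\bD$ and $p'\in\ell_{2e}$. Then
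$u\mapsto\Delta(p'+u)-\Delta(p')$ belongs to $\bD$. Indeed, truncate $p'$ at time
$K$. The resulting output increments are bounded in $\ell_2$, and by causality
they converge weakly as $K\to\infty$. Inequality \eqref{eq:dual} passes to the
limit. Theorem~\ref{th:complete}(a) thus applies to any two inputs in $\ell_{2e}$
whose difference is in $\ell_2$.

\smallskip
\noindent\textbf{Sufficiency.}
Assume (ii), and fix $\DU\in\bD$. By \eqref{eq:dual}, $t\DU\in\bD$ for
$t\in[0,1]$. Consider two solutions of the loop with $t\DU$ for which
$\delta q,\delta d,\delta f\in\ell_2$. Then
$\sigma_\Pi(\delta p,\delta q-\delta f)\ge0$. Expand this form, use
$\norm{\delta p}\le g_0\norm{\delta(q,d)}$ and Young's inequality, and combine
with \eqref{eq:nomineq}. We obtain
\begin{equation}\label{eq:apriori}
\norm{\delta e}^2+\tfrac\eta2\norm{\delta(q,d)}^2
\le\gamma\norm{\delta d}^2+C_1\norm{\delta f}^2 ,
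\end{equation}
where $C_1$ is independent of $t$ and $\DU$.

Call $t$ \emph{good} if the loop with $t\DU$ has a unique solution for all
$(d,f)$, and the solution map is causal with finite incremental gain. The value
$t=0$ is good. If $t$ is good, then \eqref{eq:apriori} holds on every finite
horizon, since $\delta d$ and $\delta f$ can be set to zero after time $K$. Hence
\[
\norm{\delta p}_K\le\kappa'(\norm{\delta d}_K+\norm{\delta f}_K)
\]
with $\kappa'$ independent of $t$ and $\DU$.

Let $p_t(d,f)$ denote the solution for a good $t$. Solutions of the loop with
$(t+t')\DU$ correspond to fixed points of
$\tilde f\mapsto f+t'\DU(p_t(d,\tilde f))$. If $t'\bar a\kappa'\le1/2$, this map is
a causal contraction on every finite horizon. Its fixed point is unique, causal
and Lipschitz in $(d,f)$, uniformly in the horizon. So $t+t'$ is good, and
finitely many steps reach $t=1$. The finite-horizon form of \eqref{eq:apriori} now
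gives uniform robust stability and $\gamma^\star\le\gamma-\eta/2$.

\smallskip
\noindent\textbf{The nominal increments are concatenable.}
Let $\cS$ be the set of increments $s=\delta(p,q,d,e)$ of nominal trajectories
that start at $x^\star$ and have finitely supported inputs. Every increment
considered in (ii) is an $\ell_2$ limit of elements of $\cS$. To see this,
truncate both inputs at time $K$. The increment is unchanged up to time $K$, and
its remaining norm is $O(|\delta x_{K+1}|)$. This tends to zero by
\eqref{eq:iss}. It therefore suffices to prove \eqref{eq:nomineq} on $\cS$.

Given $s^1,\dots,s^r\in\cS$, let $\tilde s^j$ be truncations within $\varepsilon$
of them. For large $D$, apply the two inputs that generate $s^{j_m}$ starting at
time $mD$, for $m=0,\dots,n-1$. By \eqref{eq:iss}, both states at time $mD$ are
within $O(\lambda^D)$ of $x^\star$, uniformly in $m$ and $n$. Partition time into
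the intervals $[mD,(m+1)D)$, extending the last one to infinity. By
Assumption~\ref{as:nom}, on the $m$th interval the resulting increment is within
$\varepsilon+O(\lambda^D)$ of $S^{mD}\tilde s^{j_m}$ in norm. This proves
\eqref{eq:concat}.

\smallskip
\noindent\textbf{Necessity and rate.}
Suppose that the loop is uniformly robustly stable, that $6\kappa\tau_T\le1$, and
that (ii) fails at order $T$ for some $\gamma>\gamma^\star$. Apply
Proposition~\ref{pr:alt} with
$\sigma_0=\norm{\delta e}^2-\gamma\norm{\delta d}^2$. Alternative (A) would give
(ii), so (B) holds. It provides two nominal trajectories and a strictly causal
$X\in\bX$. They are solutions of the loop with $\DU=X$ and with inputs
$f=q-Xp$ and $f'=q'-Xp'$.

Put $m=\norm{\delta(q,d)}$, which is positive and satisfies
$\norm{s}^2\le(1+g_0^2)m^2$. Let $o(1)$ denote quantities that vanish with the
$\varepsilon$ of (B). Then
\[
\norm{\delta f}\le(3\tau_T+o(1))m,\qquad
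\norm{\delta e}\ge\sqrt\gamma\,\norm{\delta d}-o(1)m .
\]
Uniform robust stability gives
$m\le(\kappa+1)\norm{\delta d}+\kappa\norm{\delta f}$. Since
$3\kappa\tau_T\le1/2$,
\[
\norm{\delta d}\ge\Big(\frac{1}{2(\kappa+1)}-o(1)\Big)m .
\]
Now compare both solutions with the solution for the inputs $(d,f')$. This gives
\[
\norm{\delta e}\le\sqrt{\gamma^\star}\,\norm{\delta d}+g_0\kappa\norm{\delta f}.
\]
Combining these inequalities and letting $\varepsilon\to0$, we find
\[
\sqrt\gamma-\sqrt{\gamma^\star}\le6g_0\kappa(\kappa+1)\tau_T .
\]
So (ii) holds at order $T$ for every larger $\gamma$. This proves the upper bound
in \eqref{eq:rate} and, since $\tau_T\to0$, the implication from (i) to (ii). The
lower bound follows from sufficiency.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lmi}}

\begin{proof}
(a) The nominal part of the relaxed loop is contracting because $A_0$ is Schur.
We apply the proof of Theorem~\ref{th:exact} with $(z,p)$ and $(g,q)$ in place of
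$p$ and $q$, and with the block-diagonal operator formed by the neuron maps and
$\DU$. In the sufficiency part, add the valid constraints
$\lambda_i(\norm{\delta z^i}^2-\norm{\delta g^i}^2)\ge0$, one for each neuron. In
the necessity part, use Proposition~\ref{pr:alt} with the neuron channels as the
pairs $(z^i,g^i)$. These channels contribute only $o(1)m$ to $\norm{\delta f}$, so
all estimates are unchanged. Thus the equivalence and \eqref{eq:rate} hold with
\eqref{eq:nomineq} replaced by
\begin{multline}\label{eq:relineq}
\sum_i\lambda_i\big(\norm{\delta z^i}^2-\norm{\delta g^i}^2\big)
+\sigma_\Pi(\delta p,\delta q)\\
+\norm{\delta e}^2-\gamma\norm{\delta d}^2\le-\eta\norm{\delta(g,q,d)}^2 .
\end{multline}

The increments obey a stable LTI system, also after the filter is appended. So
\eqref{eq:relineq} is a strict frequency-domain inequality. We use the strict
Kalman--Yakubovich--Popov (KYP) lemma \cite{Ran96}. It states that, if $A$ has no
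eigenvalue on the unit circle, a quadratic form $\sigma(\zeta,u)$ is negative for
all $u\ne0$ on $e^{j\omega}\zeta=A\zeta+Bu$, for all $\omega$, if and only if
\[
(A\zeta+Bu)^\top P(A\zeta+Bu)-\zeta^\top P\zeta+\sigma(\zeta,u)
\]
is negative definite for some symmetric $P$. This gives an LMI in the variables
$(\zeta,q,d,g)$. The substitution $g^l=2h^l-W_lh^{l-1}$, made layer by layer, is
triangular and invertible. Since $z^2-g^2=4h(z-h)$, it turns this LMI into
\eqref{eq:lmi}, with diagonal entries $2\lambda_i$ in the matrices $\Lambda_l$.

(b) The actual loop is one instance of the relaxed loop. Let $\Delta$ be its
block-diagonal operator. Starting the affine nominal system at $x_0$ instead of
its equilibrium adds a free response $o(x_0)\in\ell_2$ to $(z,p)$, and another one
to $e$. The operator $\Delta(\cdot+o(x_0))$ is again admissible, so the loop is
well posed from $x_0$.

To compare the initial states $x_0$ and $x_0'$, use
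$\tilde\Delta=\Delta(\cdot+o(x_0'))$ for both trajectories. The first trajectory
then has an additional input $f$, equal to $\Delta(\cdot+o(x_0))-\tilde\Delta$
evaluated along it. It satisfies $\norm{f}_K\le C_2|\delta x_0|$ for a constant
$C_2$. Apply the finite-horizon form of \eqref{eq:apriori} for the relaxed loop.
The free responses in $e$ differ by $O(|\delta x_0|)$ in norm, and Young's
inequality absorbs this difference into the margin $\eta/2$. This proves the gain
bound. If $\delta d=0$, the same estimate gives $\delta(g,q)\in\ell_2$. Since
$A_0$ is Schur, $\delta x\in\ell_2$, and so $\delta x_k\to0$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{pr:gap}}

\begin{proof}
Here $\Pi_\pm=\diag(|B_\pm|^2,-1)$ and $H_\pm=\diag(|B_\pm|^2,1)$. Take
\[
V_\pm=\tfrac12(1\mp\beta S)E_p,\qquad U_\pm=R=\tfrac12E_q .
\]
Since $V_++V_-=E_p$, this is a splitting of order one. Its form \eqref{eq:form}
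equals $\frac12(\norm{p}^2-\norm{q}^2)$, so $\diag(1,-1)\in\bM_1$.

Use this multiplier and $\Lambda_1=1$, and note that
$2\operatorname{Re}\,w^*(v-w)\le|v|^2-|w|^2$. At any frequency, the form in the
KYP lemma is at most
\[
3|x|^2-|w|^2-|q|^2-\gamma|d|^2,\qquad |x|=\big|\tfrac13(w+\mu q)+d\big| .
\]
By the Cauchy--Schwarz inequality,
\[
|x|^2\le\big(\tfrac29+\tfrac1\gamma\big)\big(|w|^2+|q|^2+\gamma|d|^2\big).
\]
The form is therefore negative definite for $\gamma>9$, and \eqref{eq:lmi} is
feasible.

Now suppose that \eqref{eq:lmi} with $Q=0$, or the SDP of \cite{WSDH26}, is
feasible. Evaluating the frequency-domain inequality at $w=d=0$ and $q=1$ gives
\[
\tfrac{\mu^2}{9}\big(\alpha_+|B_+(\omega)|^2+\alpha_-|B_-(\omega)|^2\big)
<\alpha_++\alpha_-
\]
for all $\omega$. We have $|B_+(0)|=|B_-(\pi)|=1/(1-\beta)$. Choose $\omega=0$ or
$\omega=\pi$ according to which of $\alpha_\pm$ is larger. Then
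$\mu^2<18(1-\beta)^2$, which proves the claim.
\end{proof}

\end{document}
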